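# Linear Swap Regret Beyond Perfect Recall: Unstable Fixed Points and the Limits of Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the stability argument behind logarithmic swap regret in self-play extends. Pollatos and Marchesi (2026) showed that fixed points of linear deviations are polynomially stable in perfect-recall games, and that the same estimate on any inequality-described polytope would give logarithmic regret there. We prove that this estimate is false in general. On occupancy polytopes of tabular Markov decision processes with description length $D$, the sensitivity can be $D^{\Omega(\sqrt{\log D})}$, and no choice of lift, regularizer or reset repairs the argument. On convex bodies we prove a limitation that applies to every algorithm. In dimension $\mathcal O(\log^2T)$, losses of total squared variation one can force linear swap regret plus squared path length to be $T^{\Omega(1)}$. Hence linear swap regret admits no general RVU inequality with constants polynomial in the dimension and $\log T$.

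## 1 Introduction

The standard route to logarithmic regret in self-play is the inequality of Syrgkanis et al. (2015) known as *regret bounded by variation in utilities* (RVU). For linear swap regret, with losses $\ell^t$, strategies $x^t$ and $\ell^0=0$, it reads

$$
\mathrm{LinReg}(T)\le\alpha+\beta\sum_{t=1}^T\|\ell^t-\ell^{t-1}\|_*^2-\gamma\sum_{t=2}^T\|x^t-x^{t-1}\|^2 .\tag{1}
$$

When $\gamma$ is a large enough multiple of $\beta$, the two sums cancel across players. For swap-type regret, (1) is obtained through the reduction of Gordon et al. (2008). A learner with regularizer $R$ selects a deviation $A$ and plays its fixed point $x_A$. The hard step is a stability estimate in the Bregman divergence of $R$:

$$
\|x_B-x_A\|^2\le C_*\,D_R(B,A).\tag{2}
$$

Farina and Pipis (2023) identified this step as the obstacle to accelerating linear swap regret. Pollatos and Marchesi (2026) overcame it on treeplexes, the strategy sets of perfect-recall games, with $C_*=\mathcal O(m^4)$ for $m$ terminal sequences. On other inequality-described ($H$-)polytopes they stabilize the fixed point by a reset, which costs $T^{1/3}$ regret. They ask whether polylogarithmic regret is possible there. By their Theorem 4, it would follow from a positive answer to the following question.

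> **Q1:** *Are fixed points of linear deviations polynomially stable on every $H$-polytope, for some regularizer of polynomial range?*

An algorithm could also satisfy (1) without satisfying (2), or without playing fixed points at all. For external regret, (1) is attainable on every convex body (Farina et al., 2022). This suggests a second question.

> **Q2:** *Does some algorithm satisfy (1) on every convex body, with $\gamma\ge\beta$ and with $\alpha,\beta$ polynomial in the dimension and $\log T$?*

Both answers are negative. Call $x$ a *$\lambda$-fixed point* of $\phi$ if $\|\phi(x)-x\|\le\lambda$, in the norm for which the strategy set has diameter one. Given two maps $\phi_+,\phi_-$, write $\phi_\theta=\frac{1+\theta}2\phi_++\frac{1-\theta}2\phi_-$.

**Theorem 1 (Main results).**

**(i)** *For every sufficiently large $H$, there is a tabular Markov decision process (MDP) with horizon $H+1$ and description length $D=2^{\Theta(H^2)}$ whose occupancy polytope has the following property. There are affine self-maps $\phi_\pm$ and numbers $\theta,\lambda>0$ with*

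$$
1/\theta\ge2^{H^3}=D^{\Omega(\sqrt{\log D})},\qquad \log(1/\lambda)=2^{\mathcal O(H)}=D^{o(1)},
$$

*such that every $\lambda$-fixed point of $\phi_0$ is at distance at least $1/4$ from every $\lambda$-fixed point of $\phi_\theta$.*

**(ii)** *For every sufficiently large $T$, there is a convex body of dimension $\mathcal O(\log^2T)$ on which every learner has a loss sequence with*

$$
\sum_{t=1}^T\|\ell^t-\ell^{t-1}\|_*^2\le1
\qquad\text{and}\qquad
\mathrm{LinReg}(T)+\sum_{t=2}^T\|x^t-x^{t-1}\|^2=\Omega(T^{1/402}).
$$

*For a randomized learner, the last bound holds in expectation.*

The states of the MDP in part (i) form a tree. The decision problem departs from perfect recall only in that a state does not record which action led to it. So the treeplex theorem fails under this single relaxation. Part (ii) separates linear swap regret from external regret, and from swap regret on the simplex, where the same quantity is logarithmic in $T$. We have not optimized its exponent.

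These results exclude (2) and (1). They are not lower bounds on self-play regret, which can also be analyzed by other means.

**Technical overview.** We view $\phi_\theta$ as a machine that reads tosses of a coin with bias $\theta$. A first decision with $\mathrm{poly}(n)$ actions can multiply the bias by $n$ before passing it on. Under perfect recall, each action needs its own copy of the continuation, so size and sensitivity grow at polynomially related rates. In an MDP we use a number of copies that does not depend on $n$.

The difficulty is conservation of mass. The copies must be recombined with total weight at most one on the whole polytope, and almost exactly one at the fixed point. We generate a nonnegative quantity $1/(1-e)$, where $e$ is the amplified bias, and pay for it by subtracting its Taylor polynomial of order $r$. The first decision certifies that the remainder has the right sign. Only the $\mathcal O(r)$ terms of the expansion need copies of the continuation.

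For part (ii), we show that a low-regret learner must follow the fixed points of any martingale of deviations. Suppose that failing to follow them costs $\lambda$ per round. Then (1) fails once the fixed point flips much more than $\lambda^{-1/2}$ times. A rotation of the disc gives a threshold of width $\sqrt\lambda$, but a bounded martingale crosses it only $\mathcal O(\lambda^{-1/2})$ times in expectation. We therefore let the martingale move the threshold. Its position is stored in binary, and the digits are read in parallel in low dimension.

**Table 1.** Availability of each inequality with constants polynomial in the problem size and $\log T$.

| Reference | Strategy set | Comparator | Stability (2) | RVU (1) |
|---|---|---|---|---|
| Farina et al. (2022) | Convex body | External | Not needed | Yes |
| Anagnostides et al. (2022) | Simplex | Swap | Yes | Yes |
| Pollatos and Marchesi (2026) | Treeplex | Linear | Yes | Yes |
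| **This work** | MDP occupancy polytope | Linear | **No** | Open |
| **This work** | Convex body | Linear | **No** | **No** |

## 2 Further Related Work

**Stability and fast rates.** Chen and Peng (2020) and Anagnostides et al. (2022) control stationary distributions through the Markov chain tree theorem. Anagnostides et al. (2023) treat trigger deviations through rational formulas with positive coefficients. Higher-order analyses (Daskalakis et al., 2021; Liu et al., 2026; Abbadi et al., 2026) do not rest on (1) alone, and our results do not constrain them. Against an adversary, linear swap regret is $\mathrm{poly}(d)\sqrt T$ on every convex body of dimension $d$ (Daskalakis et al., 2025; Anagnostides et al., 2026).

**Testing a coin with finite memory.** Hellman and Cover (1970) showed that a time-invariant automaton needs $\Omega(1/\theta)$ states to detect bias $\theta$. Aaronson and Drucker (2011) showed that a quantum automaton of constant size can do so by small rotations. We use their rotation in Section 5.2. Theorem 1(i) shows that the Hellman–Cover bound has no polynomial analogue when states are replaced by facets of a polytope.

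**Borrowed tools.** Our MDPs are built by the scaled extensions of Farina et al. (2019). Representing a signed recursion as a small perturbation of a nonnegative one goes back to Turakainen (1969). Lemma 7 is a truncated Carleman linearization. The martingale adversary follows the splitting idea of Aumann and Maschler (1995). We take from Pollatos and Marchesi (2026) the description of a reset fixed point as the mean of a random composition.

## 3 Preliminaries

**Strategy norm.** For a compact convex set $K$, let $\|\cdot\|_K$ be the norm on $\mathrm{span}(K-K)$ with unit ball $K-K$. Equivalently, $\|u-v\|_K$ is the supremum of $|f(u)-f(v)|$ over affine $f:K\to[0,1]$. On a simplex it is total variation distance. Every affine map from one such set into another is nonexpansive. The dual norm $\|\ell\|_*$ is the length of the range of $\ell$ on $K$.

**Linear swap regret.** Let $\Phi(K)$ be the set of affine self-maps of $K$. In round $t$, the learner picks $x^t\in K$ and then observes $\ell^t$, where $\|\ell^t\|_*\le1$. Its regret is

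$$
\mathrm{LinReg}(T)=\max_{\phi\in\Phi(K)}\sum_{t=1}^T\langle\ell^t,x^t-\phi(x^t)\rangle\ \ge0 .
$$

**Occupancy polytopes.** The occupancy polytope of a finite-horizon MDP consists of the nonnegative vectors, indexed by state–action pairs, that satisfy the flow equations. Episodes may end early. Let $Q$ be such a polytope, let $\mathcal A$ be a finite set, and let $y_1,\dots,y_G:\Delta(\mathcal A)\to[0,2]$ be linear. Then

$$
P=\{(\mu,Z_1,\dots,Z_G):\ \mu\in\Delta(\mathcal A),\ Z_l\in y_l(\mu)\,Q\}\tag{3}
$$

is again an occupancy polytope, after rescaling coordinates. The new initial state has action set $\mathcal A$, and action $a$ enters the $l$-th copy of the old MDP with probability $y_l(a)/(2G)$. Translating $Q$ changes $P$ only by a linear isomorphism, so we may assume $0\in Q$.

**Detection.** We say that $P$ *detects $\theta$ with tolerance $\lambda$* if there are $\phi_\pm\in\Phi(P)$ such that every $\lambda$-fixed point of $\phi_0$ is at distance at least $1/4$ from every $\lambda$-fixed point of $\phi_\theta$.

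## 4 Lower-Bound Framework

Two lemmas reduce Q1 and Q2 to geometric constructions.

**Lemma 2 (Detection excludes stability).** *Suppose $P$ detects $\theta$ with tolerance $\lambda$. Let $\mathcal Z$ be a convex set that maps affinely onto $\Phi(P)$, and let $A_c\in\mathrm{ri}\,\mathcal Z$. Let $R$ be convex and differentiable on $\mathrm{ri}\,\mathcal Z$, with range of length at most $\Gamma$ on $(1-\frac\lambda2)\mathcal Z+\frac\lambda2A_c$. If each $A\in\mathrm{ri}\,\mathcal Z$ is assigned a $\frac\lambda2$-fixed point $x_A$ and (2) holds, then $C_*\Gamma\ge1/(32\theta)$.*

*Proof.* Lift $\phi_\pm$ to $A_\pm\in\mathcal Z$. For $u\in[-1,1]$, put

$$
A_u=(1-\tfrac\lambda2)\bigl(\tfrac{1+u}2A_++\tfrac{1-u}2A_-\bigr)+\tfrac\lambda2A_c,\qquad F(u)=R(A_u).
$$

Then $x_{A_u}$ is a $\lambda$-fixed point of $\phi_u$. Convexity gives $F(\theta)-F(0)\le\theta\Gamma$ and $-F'(0)\le\Gamma$. Hence $1/16\le C_*D_R(A_\theta,A_0)\le2C_*\theta\Gamma$. ∎

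**Lemma 3 (Tracking a martingale).** *Let $k\ge1$ and $B\ge32k$ be integers, and let $f:K\to[-1,1]$ be affine. Let $\phi^1,\dots,\phi^B$ be a martingale in $\Phi(K)$ whose linear parts have norm at most $1-k^{-2}$, and let $x_b$ be the fixed point of $\phi^b$. Suppose that, with probability at least $1/2$,*

$$
(-1)^bf(x_b)\ge1/4\quad\text{for all }b\le B .
$$

*Then for $T\ge2kB$, every learner has a loss sequence with $\sum_t\|\ell^t-\ell^{t-1}\|_*^2\le1$ and*

$$
\mathrm{LinReg}(T)+\sum_t\|x^t-x^{t-1}\|^2\ge\tfrac1{100}\sqrt{B/k}.
$$

*Proof.* Let $G_b$ and $\nabla f$ be the linear parts of $\phi^b$ and $f$. Define

$$
g_b=-\frac{(-1)^b}{2k^2}\,\nabla f\circ(I-G_b)^{-1}.
$$

Then $\|g_b\|_*\le1$. Since $x-\phi^b(x)=(I-G_b)(x-x_b)$, we also have

$$
\langle g_b,x-\phi^b(x)\rangle=\frac{(-1)^b}{2k^2}\bigl(f(x_b)-f(x)\bigr).
$$

Let $B'$ be the number of indices before the first violation of $(-1)^bf(x_b)\ge1/4$, so $\mathbb EB'\ge B/2$. Put $\eta=\sqrt{k/(2B)}\le1/8$ and split time into blocks of $2k$ rounds. In round $i$ of block $b\le B'$, use the loss

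$$
\eta\,\frac{\min(i,2k-i)}k\,g_b .
$$

All later losses are zero. The squared variation is at most $2B\eta^2/k=1$.

Use $\phi^B$ as the comparator. Losses and play in block $b$ depend only on the history of the martingale up to $b$ and on the learner's own randomness. In expectation we may therefore replace $\phi^B$ by $\phi^b$ in that block. This gives

$$
\mathbb E\,\mathrm{LinReg}(T)\ge\frac\eta{2k}\,\mathbb E\sum_{b\le B'}\bigl(\tfrac14-(-1)^ba_b\bigr),
$$

where $a_b$ is a weighted average of $f(x^t)$ over block $b$.

Write $d_t=\|x^t-x^{t-1}\|$. Pairing consecutive blocks gives $\sum_{b\le B'}(-1)^ba_b\le1+2\sum_{t=2}^{2kB'}d_t$. Also $d_t^2-\eta d_t/k\ge-\eta^2/(4k^2)$. Therefore

$$
\mathbb E\Bigl[\mathrm{LinReg}(T)+\sum_td_t^2\Bigr]
\ge\frac\eta{2k}\bigl((\tfrac14-\eta)\mathbb EB'-1\bigr)
\ge\frac{\eta B}{64k}\ge\frac1{100}\sqrt{B/k}.
$$

Some realization of the losses attains this bound. ∎

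## 5 Instability Analysis

### 5.1 Occupancy polytopes: amplifying a bias

Fix an integer $n\ge2^{13}$ and put $N=n^6$. The first decision will collect $N$ signs and report their average $\xi\in[-1,1]$. Under input bias $\theta$, this average will have moments

$$
\mathbb E\xi=\frac\theta2,\qquad \mathbb E\xi^2=s_\theta:=\frac1N+\Bigl(1-\frac1N\Bigr)\frac{\theta^2}3 .\tag{4}
$$

For a quadratic $q(\xi)=q_0+q_1\xi+q_2\xi^2$, write $\bar q=q_0+q_1\theta/2+q_2s_\theta$. Call $q$ *flat* if $|q_1|+|q_2|\le q_0$. A flat quadratic has a nonnegative unbiased estimate that uses only two of the $N$ signs. This is what keeps the number of copies small.

**Lemma 4 (Relay).** *For every $r\ge2$ there are*

- *a polytope $X$ with $\mathcal O(r)$ vertices and maps $\chi_\xi\in\Phi(X)$ for $\xi\in[-1,1]$;*
- *an affine map $y:X\to[0,2]^g$ with $g\le6r$;*
- *a $g\times g$ matrix $M(\xi)$ of flat quadratics, where $M(0)$ has row sums at most one;*
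- *vectors $b^+,b^-,b^\circ,c\in\mathbb R_+^g$ with $\|c\|_1\le2$,*

*such that, for all $x\in X$ and $\xi\in[-1,1]$,*

$$
y(\chi_\xi x)=M(\xi)y(x)+b^++b^-+b^\circ,\qquad c^\top y(x)\le1 .\tag{5}
$$

*Moreover, let $0\le\theta\le n^{-3}$ and $\rho=N^{-3r}/8$. Then $(I-\bar M)^{-1}$ is nonnegative with row sums at most $2rN$, and the weights $\pi^o=c^\top(I-\bar M)^{-1}b^o$ satisfy*

$$
\pi^++\pi^-\ge\rho,\qquad
|1-\pi^+-\pi^--\pi^\circ|\le8\rho\Bigl(\frac4n\Bigr)^r,\qquad
\frac{\pi^+-\pi^-}{\pi^++\pi^-}=\frac{n^2\theta}{2+2n^4s_\theta}.\tag{6}
$$

*Proof.* For $\sigma\in\{+,-\}$, define

$$
e_\sigma(\xi)=\sigma n^2\xi-n^4\xi^2,\qquad h(\xi)=1/n+2n^5\xi^2 .
$$

On $[-1,1]$ we have $e_\sigma\le1/4$ and $|e_\sigma|\le h\le N/2$. The second bound uses $n^2|\xi|\le1/n+n^5\xi^2/4$.

*The polytope.* The coordinates of $X$ are $u_j^\sigma$ and $w_j$ for $1\le j\le r$. Set $u_0^\sigma=1+u_1^\sigma$ and $w_0=1$. The constraints are

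$$
|u_j^\sigma|\le2w_j\quad(1\le j\le r),\qquad|u_1^\sigma|\le1,\qquad w_1\le N,\qquad\sum_{j=2}^rw_j/N^j\le1 .
$$

Thus $X$ is the product of a polytope with nine vertices (index $j=1$) and one with $4r-3$ vertices (indices $j\ge2$). The map $\chi_\xi$ acts by

$$
u_j^\sigma\mapsto(1-\tfrac1N)u_j^\sigma+\tfrac1Ne_\sigma u_{j-1}^\sigma,\qquad
w_j\mapsto(1-\tfrac1N)w_j+\tfrac1Nh\,w_{j-1}.
$$

In particular,

$$
u_0^\sigma\mapsto\Bigl(1-\frac{1-e_\sigma}N\Bigr)u_0^\sigma+\frac1N .\tag{7}
$$

The coefficient in (7) lies in $[0,1-\frac3{4N}]$, so $u_0^\sigma$ stays in $[0,2]$. The constraints $|u_j^\sigma|\le2w_j$ are preserved because $|e_\sigma|\le h$. The last two constraints are preserved because $h\le N/2$. Hence $\chi_\xi\in\Phi(X)$.

*The map $y$.* Put $v_j^\sigma=u_j^\sigma-u_{j+1}^\sigma$ for $0\le j<r$. Each of the three sequences $v^+,v^-,w$ is a chain $(a_j)$ with $a_0=1$ and

$$
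a_j\mapsto(1-\tfrac1N)a_j+\tfrac1Nq\,a_{j-1},
$$

where $q$ is $e_+$, $e_-$ or $h$, respectively. For $j\ge1$ we have $|a_j|\le4N^{j+1}\le N^{3j}$ on $X$. So the functions $a_j^{[\pm]}=\frac12(1\pm a_j/N^{3j})$ take values in $[0,1]$, and they evolve by

$$
a_j^{[\pm]}\mapsto(1-\tfrac1N)a_j^{[\pm]}+\tfrac1{2N}\Bigl[\bigl(1\pm\tfrac q{N^3}\bigr)a_{j-1}^{[+]}+\bigl(1\mp\tfrac q{N^3}\bigr)a_{j-1}^{[-]}\Bigr].\tag{8}
$$

Let $y$ list the constant $y_*=1$, the two functions $u_0^\sigma$, and all $a_j^{[\pm]}$ with $j\ge1$. In (8), read $a_0^{[+]}=y_*$ and $a_0^{[-]}=0$. Equations (7) and (8) define the rows of $M(\xi)$, and the row of $y_*$ is zero. All entries are flat, and $M(0)$ has row sums at most one. Let $b^\circ$ be the unit vector at $y_*$, and let $b^\sigma$ be $1/N$ times the unit vector at $u_0^\sigma$. This gives the identity in (5).

*The vector $c$.* We choose $c$ so that

$$
c^\top y=\rho(u_0^++u_0^-)+1-\rho\Bigl(\sum_\sigma\sum_{j=0}^{r-1}v_j^\sigma+4w_r\Bigr).
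$$

To do so, substitute $-a_j=N^{3j}(2a_j^{[-]}-y_*)$ for $j\ge1$, and write constants as multiples of $y_*$. Put $\Sigma=2\sum_{j=1}^{r-1}N^{3j}+4N^{3r}\le6N^{3r}$. The coefficient of $y_*$ is $1-2\rho-\rho\Sigma\ge0$, so $c\ge0$ and $\|c\|_1=1+\rho\Sigma\le2$. The sum over $j$ telescopes, which gives

$$
c^\top y=1+\rho(u_r^++u_r^--4w_r)\le1 .
$$

*The weights.* For $\theta\le n^{-3}$ we have $s_\theta\le\frac43n^{-6}$, so $|\bar e_\sigma|\le4/n$ and $\bar h\le4/n$. The matrix $\bar M$ is nonnegative and triangular, with diagonal entries below one. Forward substitution bounds the row sums of $(I-\bar M)^{-1}$ by $2N$ at $u_0^\sigma$ and by $1+jN$ at $a_j^{[\pm]}$. The fixed point of a chain under the averaged recursion is $a_j=\bar q^{\,j}$. Hence

$$
\pi^\sigma=\frac\rho{1-\bar e_\sigma},\qquad
\pi^\circ=1-\rho\Bigl(\sum_\sigma\sum_{j=0}^{r-1}\bar e_\sigma^{\,j}+4\bar h^r\Bigr).
$$

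It follows that $1-\sum_o\pi^o=\rho\bigl(4\bar h^r-\sum_\sigma\bar e_\sigma^{\,r}/(1-\bar e_\sigma)\bigr)$. All three claims in (6) follow from these formulas. ∎

By (6), the relay multiplies the bias by about $n^2/2$ and loses a very small fraction of its mass. We now attach a continuation to it.

**Proposition 5 (Amplification).** *Let $p\ge3$ be an integer. Suppose $Q$ detects some $\theta'\in(0,\frac1{4n}]$ with tolerance $n^{-p}$. Then a polytope of the form (3), with $|\mathcal A|=\Theta(pn^6)$ and $G\le96p$, detects some $\theta\in(0,\theta'/n]$ with tolerance $n^{-100p}$. The numbers $y_l(a)$ are rational, with $\mathcal O(p\log n)$ bits.*

*Proof.* Let $\psi_\pm$ be the maps of $Q$, let $\psi_\circ$ be the identity, and assume $0\in Q$. Apply Lemma 4 with $r=4p$.

*The first decision.* An action is a pair $(i,v)$, where $0\le i\le N$ and $v$ is a vertex of $X$. Regard $i$ as a uniformly random vector in $\{\pm1\}^N$ with $i$ plus signs. Its average is $\xi_i=2i/N-1$. Let $\zeta\in\{\pm1\}^2$ be its first two entries.

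For an input sign $s$, the Markov kernel $K_s$ makes one of $N+1$ equally likely moves:

- Move $l\le N$ overwrites entry $l$ by $s$.
- The last move, called *firing*, replaces $v$ by a random vertex with mean $\chi_{\xi_i}(v)$. It then redraws all $N$ signs uniformly.

These moves preserve exchangeability of the signs, so $K_s$ is well defined on pairs $(i,v)$. Let $O_s(\zeta,\zeta')$ be the probability that the first two entries pass from $\zeta'$ to $\zeta$ without firing. The columns of $O_s$ sum to $N/(N+1)$.

Let $\widehat M(\zeta)$ be obtained from $M(\xi)$ by the substitution

$$
\xi\to\zeta_1,\qquad\xi^2\to\tfrac1N+(1-\tfrac1N)\zeta_1\zeta_2 .
$$

Exchangeability gives $\mathbb E[\widehat M(\zeta)\mid i]=M(\xi_i)$. Flatness makes $\widehat M(\zeta)$ nonnegative, with row sums at most two. For $\mu\in\Delta(\mathcal A)$, define

$$
y_\zeta(\mu)=\sum_{i,v}\mu(i,v)\Pr(\zeta\mid i)\,y(v)\in[0,2]^g .
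$$

By (5), we have $\sum_\zeta c^\top y_\zeta(\mu)\le1$ and

$$
y_\zeta(K_s\mu)=\sum_{\zeta'}O_s(\zeta,\zeta')y_{\zeta'}(\mu)+\frac1{4(N+1)}\Bigl[\sum_{\zeta'}\widehat M(\zeta')y_{\zeta'}(\mu)+\sum_ob^o\Bigr].\tag{9}
$$

*The self-maps.* Let $P$ be the polytope (3) with the $4g$ constraints $Z_{\zeta,j}\in y_{\zeta,j}(\mu)Q$. The size and bit-length claims follow from the explicit definitions. Treat $Z_\zeta$ as a column of $g$ vectors, and put

$$
z=\sum_\zeta c^\top Z_\zeta,\qquad F=\sum_\zeta\widehat M(\zeta)Z_\zeta+\sum_ob^o\,\psi_o(z).
$$

Since $c\ge0$, $\sum_\zeta c^\top y_\zeta\le1$ and $0\in Q$, we have $z\in Q$. Define $\phi_s$ by

$$
\mu\mapsto K_s\mu,\qquad Z_\zeta\mapsto\sum_{\zeta'}O_s(\zeta,\zeta')Z_{\zeta'}+\frac F{4(N+1)} .
$$

The new $Z_{\zeta,j}$ is a nonnegative combination of points of $Q$. By (9), its total weight is exactly $y_{\zeta,j}(K_s\mu)$. Thus $\phi_s\in\Phi(P)$.

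*Approximate fixed points.* Let $0\le\theta\le n^{-3}$, put $\lambda=n^{-100p}$, and take a $\lambda$-fixed point of $\phi_\theta$. Measure a column by the largest $Q$-norm of its entries. Each $Z_{\zeta,j}/2$ is an affine map from $P$ into $Q$, so the fixed-point equation for each $Z_\zeta$ holds up to error $2\lambda$.

The matrix $(I-O_\theta)^{-1}$ is nonnegative with column sums $N+1$. Solving for $Z$ gives

$$
Z_\zeta=\nu(\zeta)F+E_\zeta,\qquad\sum_\zeta\|E_\zeta\|\le8(N+1)\lambda\le16N\lambda,
$$

where $\nu$ is the stationary law of the first two entries.

Under $\nu$, a given entry has been overwritten since the last firing with probability $1/2$. Both have been overwritten with probability $1/3$. Hence $\mathbb E_\nu\zeta_1=\theta/2$ and $\mathbb E_\nu\zeta_1\zeta_2=\theta^2/3$. This matches (4), so $\sum_\zeta\nu(\zeta)\widehat M(\zeta)=\bar M$. Substituting into the definitions of $F$ and $z$ gives

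$$
(I-\bar M)F=\sum_ob^o\psi_o(z)+\sum_\zeta\widehat M(\zeta)E_\zeta,\qquad z=c^\top F+\sum_\zeta c^\top E_\zeta .
$$

Therefore

$$
\Bigl\|z-\sum_o\pi^o\psi_o(z)\Bigr\|_Q\le2(4rN+1)\cdot16N\lambda\le160rN^2\lambda .
$$

Write $\Theta(\theta)=n^2\theta/(2+2n^4s_\theta)$. By (6), the vector on the left equals

$$
\Bigl(1-\sum_o\pi^o\Bigr)z+(\pi^++\pi^-)\bigl(z-\psi_{\Theta(\theta)}(z)\bigr).
$$

Using (6) again, together with $\|z\|_Q\le1$ and $4/n\le n^{-1/2}$, we obtain

$$
\|z-\psi_{\Theta(\theta)}(z)\|_Q\le8(4/n)^r+1280\,rN^{3r+2}\lambda\le8n^{-2p}+5120\,p\,n^{12-28p}\le n^{-p}.
$$

The function $\Theta$ is continuous, with $\Theta(0)=0$ and $\Theta(\theta)\ge n^2\theta/4$ on $[0,n^{-3}]$. So $\Theta(\theta)=\theta'$ for some $0<\theta\le4\theta'/n^2\le n^{-3}$. The map $z:P\to Q$ then sends $\lambda$-fixed points of $\phi_0$ and $\phi_\theta$ to $n^{-p}$-fixed points of $\psi_0$ and $\psi_{\theta'}$, respectively. Since $z$ is nonexpansive, $P$ detects $\theta$. ∎

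**Parameter choice and proof of Theorem 1(i).** Start from the simplex on $\{0,\dots,L\}$ with $L=16n$, which is the occupancy polytope of a one-state MDP. Let $\psi_\pm$ move one step right or left, staying in place when the step is blocked.

At bias zero the stationary law is uniform. At bias $1/(4n)$ it is truncated geometric, with mean at least $L-2n$. The test $i\mapsto i/L$ separates these two laws by $3/8$.

Copies of the walk driven by the same signs have all merged once the copy started at $0$ reaches $L$. For nonnegative bias this takes expected time at most $L(L+1)$. Summing the iterates of the residual shows that a $\lambda$-fixed point is within $L(L+1)\lambda$ of the stationary law. For $\lambda=n^{-3}$ this is at most $1/16$. So the simplex detects $1/(4n)$ with tolerance $n^{-3}$.

Apply Proposition 5 successively with $p=3\cdot100^j$ for $j=0,\dots,H-1$. The resulting MDP has horizon $H+1$. It has at most $\prod_j(300\cdot100^j)=2^{\mathcal O(H^2)}$ states and at most $2^{\mathcal O(H)}n^6$ actions per state. It detects some $\theta\le n^{-H}$ with tolerance $n^{-3\cdot100^H}$. Take $n=2^{H^2}$. ∎

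**Corollary 6 (No polynomial stability).** *On these polytopes, every lift, regularizer and selection of fixed points as in Lemma 2 has $C_*\Gamma\ge D^{\Omega(\sqrt{\log D})}$.*

For the entrywise log barrier on $m\times m$ matrices, with $A_c$ the analytic center, we have $\Gamma\le m^2\log(2/\lambda)=\mathrm{poly}(D)$. So $C_*$ itself is superpolynomial.

A reset does not help. Consider the horizon $T=\lceil1/(\lambda\theta)\rceil$, for which $\log T=D^{o(1)}$. A reset of strength $\lambda'\le\lambda/2$ produces $\frac\lambda2$-fixed points and is covered by the corollary. A stronger reset makes the term $\lambda'T$ in the regret bound superpolynomial. Thus Theorem 4 of Pollatos and Marchesi (2026) cannot give a $\mathrm{poly}(D,\log T)$ bound on all $H$-polytopes.

### 5.2 Convex bodies: a movable threshold

We need two lemmas, proved in Appendices A and B. The first lets a linear system of small dimension accumulate a statistic as a phase.

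**Lemma 7 (Linear realization of a phase).** *Let $v\mapsto A_\omega v+b_\omega$ be finitely many self-maps of $[-1,1]^d$ with $\|A_\omega\|_{\infty\to\infty}\le1-\varrho$. Let $\|c\|_1\le1$ and $0<\varepsilon\le\varrho^2/42$. There are a compact convex set $K$ of dimension $\mathcal O(d^2)$, a point $x^0\in K$, maps $\psi_\omega\in\Phi(K)$, and an affine function $z:K\to\mathbb C$ with $|z|\le1$, such that every word $\omega_1\cdots\omega_L$ satisfies*

$$
\Bigl|z(\psi_{\omega_L}\cdots\psi_{\omega_1}x^0)-\exp\Bigl(\mathrm i\varepsilon\sum_{l=0}^{L-1}c^\top v_l\Bigr)\Bigr|\le\frac{42L\varepsilon^3}{\varrho^2}.
$$

*Here $v_0=0$ and $v_l=A_{\omega_l}v_{l-1}+b_{\omega_l}$.*

The second lemma reads the sign of a small bias $\pm a$. A linear estimate would have variance of order $a^{-2}$ per step. A cubic with zero derivative at $\pm a$ reduces this to a constant.

**Lemma 8 (Reading a digit).** *Let $a>0$ be small, $\tau=a^4$, and $S(u)=\frac32\frac ua-\frac12(\frac ua)^3$. Let $\omega_l$ be independent signs with mean $\sigma a$, where $\sigma\in\{\pm1\}$. Put $u_0=0$ and $u_l=(1-\tau)u_{l-1}+\tau\omega_l$. There are a number $\bar S=1+\mathcal O(a^2)$, independent of $\sigma$ and $L$, and an absolute constant $C$ such that*

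$$
\mathbb E\Bigl|\sum_{l=0}^{L-1}S(u_l)-\sigma L\bar S\Bigr|\le C\bigl(\sqrt L+a^{-7}\bigr).
$$

**Parameter choice and proof of Theorem 1(ii).** Let $c_1\in(0,1)$ be a small absolute constant, and set

$$
J=\Bigl\lfloor\frac{\log_2T}{201}\Bigr\rfloor,\quad w=2^{-J},\quad a=w^3,\quad k=w^{-100},\quad\lambda=k^{-2},\quad\kappa=\frac{c_1}k,\quad\delta=\frac\lambda\kappa .
$$

*The body.* A letter is a vector $\omega=(\omega^0,\dots,\omega^J)$ of signs. For $1\le j\le J$, let $u^{(j)}$ be the moving average of $\omega^j$ from Lemma 8. Let $v$ list the most recent $\omega^0$ and the first three powers of each $u^{(j)}$.

By the binomial theorem, each letter acts on $v$ by an affine self-map of $[-1,1]^{3J+1}$. Its linear part has norm at most $1-\varrho$, where $\varrho=\tau^3=w^{36}$. We can write

$$
\omega^0-\sum_{j=1}^J2^{-j}S(u^{(j)})=a^{-3}c^\top v\qquad\text{with }\|c\|_1\le1 .
$$

Apply Lemma 7 with $\varepsilon=\kappa a^{-3}\le w^{91}$. The resulting set $K$ is a convex body in its affine hull, of dimension $\mathcal O(J^2)$. Put $f=\mathrm{Im}\,z$.

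*The deviations.* For $(p,q)\in[-1,1]\times[-1,1]^J$, draw the signs of $\omega$ independently with means $p,q_1,\dots,q_J$. Define

$$
\phi_{p,q}=(1-\lambda)\,\mathbb E\psi_\omega+\lambda x^0 .
$$

This deviation is affine in each of the $J+1$ parameters separately. Its linear part has norm at most $1-\lambda$. Its fixed point is $x_{p,q}=\mathbb E\,\psi_{\omega_L}\cdots\psi_{\omega_1}x^0$, where $\Pr(L=l)=\lambda(1-\lambda)^l$.

Suppose $q_j=\sigma_ja$ for signs $\sigma_j$. Then $q$ encodes the *threshold* $\vartheta=\bar S\sum_j2^{-j}\sigma_j$. The possible thresholds form an arithmetic progression with gap $s\in[w,3w]$ that extends beyond $[-3/4,3/4]$. Since $\mathbb EL\le k^2$, Lemmas 7 and 8 give

$$
\bigl|z(x_{p,q})-\mathbb Ee^{\mathrm i\kappa(p-\vartheta)L}\bigr|\le\frac{42k^2\varepsilon^3}{\varrho^2}+\mathcal O\bigl(\kappa(k+a^{-7})\bigr)\le42w+\mathcal O(c_1).
$$

For $p=\vartheta\pm\delta$, the expectation equals $\lambda/(1-(1-\lambda)e^{\pm\mathrm i\lambda})$, which tends to $(1\pm\mathrm i)/2$ as $\lambda\to0$. So for small $c_1$ and large $T$,

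$$
\pm f(x_{p,q})\ge1/4\qquad\text{whenever }p=\vartheta\pm\delta .\tag{10}
$$

*The martingale.* Let $\vartheta_1$ be a threshold nearest to zero. At stage $b$ we maintain $p_b=\vartheta_b+(-1)^b\delta$. With probability $2\delta/s$, set $\vartheta_{b+1}=\vartheta_b+(-1)^bs$. Otherwise keep the threshold. The increment of $p_b$ has mean zero and variance at most $2\delta s$.

After $p$ has moved, we update the digits of $q$ that must change, one at a time. A digit $q_j=\sigma a$ moves to $-\sigma a$, except that with probability $2a/(1+a)$ it moves to $\sigma$. We call the latter outcome a failure. This step also has mean zero.

We freeze all parameters after a failure, or as soon as $|p_b|>1/2$. Every step changes one parameter by a mean-zero amount, so the maps $\phi^b=\phi_{p_b,q_b}$ form a martingale.

Take $B=\lfloor1/(128\delta s)\rfloor$. By Kolmogorov's maximal inequality, $p_b$ leaves $[-1/2,1/2]$ with probability at most $32B\delta s\le1/4$. A failure occurs with probability at most

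$$
B\cdot\frac{2\delta}s\cdot2aJ\le\frac{Jw}{32}\le\frac14 .
$$

By (10), the hypothesis of Lemma 3 holds. Finally, $B/k=\Theta(1/w)$ and $2kB\le w^{-201}\le T$. Lemma 3 gives the lower bound $\Omega(w^{-1/2})=\Omega(T^{1/402})$. ∎

**Corollary 9 (No RVU inequality).** *On this body, every learner that satisfies (1) with $\gamma\ge\beta>0$ has $\alpha+\beta=\Omega(T^{1/804})$.*

*Proof.* Regret is nonnegative, so Theorem 1(ii) gives

$$
\alpha+\beta\ge\min(1,\gamma)\cdot\Omega(T^{1/402}).
$$

It remains to bound $\gamma$ from below. Fix $g$ with $\|g\|_*=1$ and $0<u\le\sqrt T$. Use the losses $\pm ug/\sqrt T$ with independent fair signs. A sum of $T$ fair signs has expected absolute value at least $\sqrt{T/2}$. So the expected regret against constant maps is at least $u/3$, while the squared variation is at most $4u^2$.

Taking $u=\min(\sqrt T,\frac1{24\beta})$ in (1) gives $\alpha\ge u/6$. Hence either $\alpha\ge\sqrt T/6$ or $\gamma\ge\beta\ge1/(144\alpha)$. The claim follows in both cases. ∎

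## 6 Conclusion

Polynomial stability of the fixed point holds under perfect recall and fails on occupancy polytopes of MDPs. On general convex bodies, no algorithm satisfies an RVU inequality for linear swap regret with constants polynomial in the dimension and $\log T$. A polylogarithmic self-play bound at that level of generality must therefore come from a different argument.

Two questions remain. The first is whether the sensitivity on $H$-polytopes can be exponential in the description length. The second is whether some learner satisfies (1) on every $H$-polytope despite the failure of (2). Theorem 1(ii) does not settle this, because its body is not given by few inequalities.

## A Proof of Lemma 7

We work in $\mathbb C\times\mathbb C^d\times\mathbb C^{d\times d}$ with entrywise maximum norms. Let $x^0=(1,0,0)$. Define linear maps $U$ and $V_\omega$, writing $A=A_\omega$ and $b=b_\omega$:

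$$
U(Z)=\bigl(Z_0+\mathrm i\varepsilon c^\top Z_1-\tfrac{\varepsilon^2}2c^\top Z_2c,\ \ Z_1+\mathrm i\varepsilon Z_2c,\ \ Z_2\bigr),
$$

$$
V_\omega(Z)=\bigl(Z_0,\ \ AZ_1+Z_0b,\ \ AZ_2A^\top+AZ_1b^\top+bZ_1^\top A^\top+Z_0bb^\top\bigr).
$$

Put $\eta_0=21\varepsilon^3/\varrho^2$, $\eta_1=14\varepsilon^2/\varrho^2$ and $\eta_2=6\varepsilon/\varrho$. The hypothesis on $\varepsilon$ gives $\eta_0\le\varepsilon^2/2$ and $3\eta_1\le\varepsilon$.

Follow the orbit of $x^0$ under the maps $V_\omega U$, and let $v$ be the current $v_l$. We claim that the errors

$$
Y_1=Z_1-Z_0v,\qquad Y_2=Z_2-Z_0vv^\top
$$

satisfy $\|Y_j\|\le\eta_j|Z_0|$ for $j=1,2$. They vanish initially.

Assume the claim at some step, and write $\widetilde Z=UZ$ and $s=c^\top v\in[-1,1]$. Taylor's theorem gives

$$
|\widetilde Z_0-e^{\mathrm i\varepsilon s}Z_0|\le(\varepsilon^3+\varepsilon\eta_1+\varepsilon^2\eta_2)|Z_0|\le\eta_0|Z_0| .\tag{11}
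$$

Hence $|\widetilde Z_0-(1+\mathrm i\varepsilon s)Z_0|\le\varepsilon^2|Z_0|$ and $|\widetilde Z_0-Z_0|\le2\varepsilon|Z_0|$. The errors of $\widetilde Z$ relative to the same $v$ therefore satisfy

$$
\|\widetilde Y_1\|\le(\eta_1+\varepsilon\eta_2+\varepsilon^2)|Z_0|\le(1+\tfrac\varrho2)\eta_1|Z_0|,\qquad
\|\widetilde Y_2\|\le(\eta_2+2\varepsilon)|Z_0| .
$$

After applying $V_\omega$, the errors relative to $Av+b$ are

$$
A\widetilde Y_1\qquad\text{and}\qquad A\widetilde Y_2A^\top+A\widetilde Y_1b^\top+b\widetilde Y_1^\top A^\top .
$$

We have $\|b\|\le1$ and $\eta_2+2\varepsilon+3\eta_1\le(1+\frac\varrho2)\eta_2$. So the norms of these errors are at most $(1-\varrho)(1+\frac\varrho2)\eta_j|Z_0|$ for $j=1,2$. By (11),

$$
(1-\varrho)(1+\tfrac\varrho2)|Z_0|\le(1-\eta_0)|Z_0|\le|\widetilde Z_0| .
$$

This proves the claim.

Set $\psi_\omega=V_\omega U/(1+\eta_0)$. By (11), each step along an orbit multiplies $Z_0$ by a number of modulus at most one that lies within $2\eta_0$ of $e^{\mathrm i\varepsilon s}$. Thus $|Z_0|\le1$ throughout, and all other coordinates have modulus at most two. After $L$ steps, $Z_0$ is within $2\eta_0L$ of the required phase.

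Let $K$ be the closed convex hull of all orbit points, and let $z=Z_0$. The set $K$ is compact, and it is invariant under each $\psi_\omega$ by linearity. ∎

## B Proof of Lemma 8

Since $S$ is odd, we may take $\sigma=1$. Extend $(\omega_l)$ to all integers and let

$$
\tilde u_l=\sum_{i\le l}\tau(1-\tau)^{l-i}\omega_i
$$

be the stationary moving average. Then $|u_l-\tilde u_l|\le(1-\tau)^l$. The function $S$ is $\mathcal O(a^{-3})$-Lipschitz on $[-1,1]$. So replacing $u_l$ by $\tilde u_l$ changes the sum by $\mathcal O(a^{-3}/\tau)=\mathcal O(a^{-7})$.

The squared weights in $\tilde u_l$ sum to at most $\tau$. By Hoeffding's inequality, $\Delta_l=\tilde u_l-a$ has $\|\Delta_l\|_{L^4}=\mathcal O(\sqrt\tau)=\mathcal O(a^2)$. Direct expansion gives

$$
S(a+\Delta)=1-\frac{3\Delta^2}{2a^2}-\frac{\Delta^3}{2a^3},\qquad
S'(a+\Delta)=-\frac{3(2a\Delta+\Delta^2)}{2a^3}.
$$

The first identity shows that $\bar S:=\mathbb ES(\tilde u_l)=1+\mathcal O(a^2)$.

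Let $W=\sum_{l=0}^{L-1}S(\tilde u_l)$, and let $W^{(i)}$ be its value after $\omega_i$ is resampled. Resampling changes $\tilde u_l$ by at most $2\tau(1-\tau)^{l-i}$ for $l\ge i$. By the second identity, the maximum of $|S'|$ between the old and new values of $\tilde u_l$ has $L^2$ norm $\mathcal O(1)$. Minkowski's inequality gives

$$
\|W-W^{(i)}\|_{L^2}=\mathcal O(\beta_i),\qquad\beta_i:=\sum_{l=\max(i,0)}^{L-1}\tau(1-\tau)^{l-i}.
$$

Here $\beta_i\le1$ and $\sum_i\beta_i=L$. The Efron–Stein inequality now yields

$$
\mathrm{Var}\,W\le\tfrac12\sum_i\mathbb E(W-W^{(i)})^2=\mathcal O(L).
$$

Hence $\mathbb E|W-L\bar S|=\mathcal O(\sqrt L)$, which completes the proof. ∎
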